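# Clustering two Gaussians with unknown covariance in limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to cluster a balanced mixture of two Gaussians in $\mathbb R^d$ with a common, unknown covariance. Davis, Díaz and Wang showed that $\tilde O(d)$ samples suffice statistically, gave a spectral algorithm that uses $\tilde O(d^2)$ samples, and conjectured that efficient algorithms cannot do better. We prove an unconditional lower bound for algorithms that read the data once, with no restriction on running time. With $M$ bits of memory, beating random guessing takes $\tilde\Omega(\min\{d^2,d^5/M^2\})$ samples, even when the clusters are well separated. On the same instances, a one-pass spectral algorithm needs only $O(d\log d)$ bits and $\tilde O(d^2)$ samples. Hence the sample complexity stays at $\tilde\Theta(d^2)$ as the memory grows from nearly linear to $d^{3/2}$, and a nearly linear sample size requires nearly quadratic memory.

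## 1 Introduction

Large data sets are often clustered as they arrive: a method reads a sample, updates its parameters and discards the sample. This paper studies the statistical cost of working this way when the shape of the clusters is unknown.

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. pairs with
$$\mathbb P(y_i=\pm1)=\tfrac12,\qquad x_i\mid y_i\sim N(y_i\mu,\Sigma).\tag{1}$$
We see only the $x_i\in\mathbb R^d$ and wish to recover the labels up to a global sign. Separation is measured by $\mathrm{SNR}=\mu^\top\Sigma^{-1}\mu$.

For $\mathrm{SNR}\gg1$, Davis, Díaz and Wang [DDW21] attained the optimal error exponent in two ways: by a Max-Cut program with $\tilde O(d)$ samples, and by a spectral algorithm with $\tilde O(d^2)$ samples. They conjectured that no polynomial-time algorithm beats random guessing when $d\ll n\ll d^2$ and $\|\mu\|^2\lesssim\|\Sigma\|$. Their evidence concerns spectral tests [MW21], sum-of-squares relaxations [GJJ+20] and first-order methods. For the last class they exhibit bad critical points, but no lower bound on the sample size.

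The two estimators also differ in memory. The Max-Cut program holds about $d^2$ numbers, whereas on isotropic data the spectral estimator can be computed from a few vectors. This suggests a question that can be answered without complexity assumptions.

> *Can an algorithm with far more than $d$ bits of memory, and unlimited time, cluster a stream of far fewer than $d^2$ samples?*

We show that it cannot, up to $d^{3/2}$ bits. Earlier memory lower bounds come mainly from two approaches.

The first is communication complexity. The closest result is due to Dudeja and Hsu [DH22]. For fourth-order non-Gaussian component analysis, they show that the product of effective sample size, number of passes and memory must be at least about $d^3$. Their theorem requires a signal that vanishes with $d$, which excludes separated clusters. A product bound also weakens as memory grows: at $M=d^{3/2}$ it would give only $d^{3/2}$ samples.

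The second approach analyzes the algorithm as a branching program [Raz16, Raz17, GRT18]. It has been extended to Gaussian regression [SSV19, OAI26]. Its central step shows that a learner with little information about the parameter gains little from one more sample. In our problem the gain also depends on the *kind* of information held, and the sharp exponent requires tracking both.

Our results are as follows.

- (**Lower bound**) A one-pass algorithm with $M$ bits needs $\tilde\Omega(\min\{d^2,d^5/M^2\})$ samples to cluster, to estimate the discriminant direction, or to detect the mixture (Theorem 2.2 and Corollary 2.3).
- (**Matching algorithm**) On the same instances, $O(d\log d)$ bits and $\tilde O(d^2)$ samples suffice (Proposition 3.1).
- (**Method**) We bound the information in an output in terms of the length of that output (Lemma 4.1). Applying this both to the whole memory and to a single vector takes us past the product bound.

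| Memory $M$ | Product bound [DH22] (weak signal only) | Our lower bound | Upper bound |
|---|---|---|---|
| $d\log d\lesssim M\le d^{3/2}$ | $d^3/M$ | $d^2$ | $d^2$ (spectral) |
| $d^{3/2}\le M\le d^2$ | $d^3/M$ | $d^5/M^2$ | $d^2$ (spectral) |
| $M\ge d^2\,\mathrm{polylog}(d)$ | $d$ | $d$ | $d$ (Max-Cut) |

*Table 1: One-pass sample complexity in Model (2) with $1\ll\mathrm{SNR}\le\mathrm{poly}(d)$, up to logarithmic factors. The lower bound $d$ in the last row is the usual statistical one.*

### Additional related work

Garg et al. [GHPS26] prove memory–sample tradeoffs for several planted detection problems. The preprint [MS27], of which we have seen only part, studies subquadratic memory for non-Gaussian component analysis and $k$-component mixtures. We know of no earlier result giving the sharp exponent for two separated components when the memory is polynomially larger than $d$. When the noise is zero or exponentially small, lattice reduction clusters in polynomial time from about $d$ samples [ZSWB22, DK22]. These algorithms store the whole data set.

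Several of our ideas have precedents. We truncate large likelihood ratios as in [Raz17], and use high moments of projected densities as in [SSV19]. Conditioning on a later state together with the state just before a sample appears in the information cost of [BGW20]. Lemma B.1 is a geometric analogue of the decomposition into dense pieces in [GLM+16].

### Outline

Section 2 states the lower bound and sketches its proof. Section 3 gives the matching algorithm, Section 4 presents the two main tools, and Section 5 discusses what remains open. Complete proofs are in the appendices.

### Notation

The symbols $c,C,\lesssim$ and $O(\cdot)$ involve absolute constants, and tildes hide logarithmic factors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Let $\gamma=N(0,I_d)$, and let $\pi$ be the uniform law on $\mathbb S^{d-1}$. For a unit vector $u$ and $t\ge0$, define
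$$\mathrm{Cap}(u,t)=\{\beta\in\mathbb S^{d-1}:\sqrt d\,\langle u,\beta\rangle\ge t\}.$$
Then $\pi(\mathrm{Cap}(u,t))\le e^{-t^2/2}$ [Bal97, Lemma 2.2].

## 2 Streaming clustering: a memory–sample lower bound

### 2.1 One-pass algorithms and the canonical model

**Definition 2.1 (One-pass algorithm).** An algorithm with $M$ bits of memory starts from a fixed state $V_0$ and computes $V_j=f_j(V_{j-1},x_j)\in\{0,1\}^M$ for $j=1,\dots,n$. The maps $f_j$ are arbitrary measurable functions. They may depend on a random seed that is independent of the data and is not charged to the memory.

Set $\sigma^2=1/(1+\mathrm{SNR})$ and $\rho^2=1-\sigma^2$. For $\beta\in\mathbb S^{d-1}$, let
$$P_\beta=\tfrac12N(\rho\beta,I_d-\rho^2\beta\beta^\top)+\tfrac12N(-\rho\beta,I_d-\rho^2\beta\beta^\top).\tag{2}$$
This is the isotropic form of Model (1) used in [DDW21]. It has $\|\mu\|^2<\|\Sigma\|$, as in their conjecture. A lower bound for (2) is also a lower bound for (1).

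### 2.2 Main result

Throughout, let
$$\lambda=\log\big(d(1+\mathrm{SNR})\big),\qquad \ell=\lambda^{11}(1+M/d).$$

**Theorem 2.2 (Memory–sample lower bound).** *Let $d$ exceed an absolute constant, let $\mathrm{SNR}\ge1$, and suppose that*
$$d\le n\le\lambda^{-32}\min\{d^2,\ d^5/M^2\}.\tag{3}$$
*Draw $\beta\sim\pi$ and then $x_1,\dots,x_n$ i.i.d. from $P_\beta$. Every one-pass algorithm with $M$ bits satisfies the following.*

1. *The mutual information obeys $I(\beta;V_n)\le\ell+1$.*
2. *Any unit vector $\hat u$ computed from $V_n$ has $\mathbb P(\langle\hat u,\beta\rangle^2\ge4\ell/d)\le3d^{-6}$. Here $\ell/d\le3\lambda^{-5}$.*
3. *The law of $V_n$ is within total variation distance $1/\lambda$ of its law when the samples come from $N(0,I_d)$.*

For clustering, let the algorithm label each of the last $m$ samples on arrival, by an arbitrary rule $\hat y_j=\varphi_j(V_{j-1},x_j)\in\{\pm1\}$. The labels need not be stored. Taking $m=n$ labels the whole stream, while $m<n$ includes training a classifier and then testing it. Let $\mathcal R$ be the fraction of these $m$ labels that are wrong, minimized over a global sign flip.

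**Corollary 2.3 (Clustering error).** *Suppose that (3) holds with $\lambda^{-33}$ in place of $\lambda^{-32}$, and that $d\le m\le n$. Then*
$$\mathbb E\mathcal R\ge\frac12-C\Big(\frac1{\sqrt{\mathrm{SNR}}}+\frac1\lambda\Big).$$

If $\mathrm{SNR}\le\mathrm{poly}(d)$, then $\lambda\asymp\log d$. We have not optimized its powers. The results cover one-pass stochastic gradient descent on any projection pursuit loss, even with $d^{3/2}$ parameters of logarithmic precision. Part 1 says that the whole stream leaves behind only about $M/d$ nats, roughly the number of raw samples that fit in memory.

We now sketch the proof for $M\le d^{3/2}$, ignoring logarithms. Details are in Appendix A. We describe a posterior of $\beta$ by two numbers. The first, $h$, bounds its log-density. The second, $\kappa\le h$, bounds how much it can concentrate on one spherical cap. Section 4 shows that an output of $H$ bits carries at most
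$$\frac Hr+\frac{nr(h+\kappa^2)}{d^3}$$
nats about $\beta$, for any $2\le r\lesssim d$.

Taking the output to be the whole memory and $r\approx d$ gives
$$h\lesssim M/d+(n/d^2)(h+\kappa^2).$$
With only the trivial bound $\kappa\le h$, this estimate closes when $nM\ll d^3$, which is the product bound. However, a heavy cap is described by a single vector. We can therefore apply the same inequality with $H\approx d$ and optimize $r$. This gives $\kappa^2\lesssim(n/d^2)(h+\kappa^2)$, and hence $\kappa\lesssim\sqrt h$. The first estimate then closes for all $n\ll d^2$. Two inductions, one over time and one over the number of states conditioned on, remove the circularity in this sketch.

## 3 A matching one-pass algorithm

Let $A(x)=I_d-\frac12(\|x\|^2-d)xx^\top$. The moment computation in [DDW21, Section 3.2] gives $\mathbb E_{P_\beta}A(x)=\rho^4\beta\beta^\top$. We run the noisy power method [HP14] on this matrix, using fresh samples at each step.

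> **Algorithm 1: Streaming spectral estimator**
>
> **Initialize** $u\sim\pi$ and $B=\lceil d^2\log^6d\rceil$.
>
> **Repeat** $\lceil\log d\rceil$ times: average $A(x)u$ over the next $B$ samples, and replace $u$ by the normalized average.
>
> **Return** $\hat u=u$.

**Proposition 3.1.** *For $\mathrm{SNR}\ge1$ and every $\beta$, Algorithm 1 can be run with $O(d\log d)$ bits, and $\langle\hat u,\beta\rangle^2=1-O(\log^{-4}d)$ with probability $1-O(1/\log d)$.*

The proof is in Appendix C. If $\mathrm{SNR}\to\infty$ and $n\ge d^2\log^8d$, labeling the remaining samples by $\mathrm{sgn}\langle\hat u,x\rangle$ gives $\mathbb E\mathcal R\to0$. So Corollary 2.3 is sharp, up to powers of $\lambda$, throughout $d\log d\lesssim M\le d^{3/2}$. At the other end, $\tilde O(d^2)$ bits hold the $\tilde O(d)$ samples used by the Max-Cut program, to inverse-polynomial precision.

## 4 Two tools: an entropy inequality and a one-sample bound

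The density of $P_\beta$ with respect to $\gamma$ is $g(\langle\beta,x\rangle)$, where
$$g(z)=\frac{\sqrt e}{2\sigma}\sum_{\pm}\exp\Big(-\frac{(\rho z\pm1)^2}{2\sigma^2}\Big).\tag{4}$$
For a law $\nu$ on the sphere, set $Z_\nu(x)=\int g(\langle\beta,x\rangle)\,\nu(d\beta)$. We compare with a reference law $P_0=Z_0\gamma$ satisfying $Z_0\ge1/2$, to be chosen in Proposition 4.3. Define
$$\Lambda_r(\nu)=\frac1r\log\mathbb E_{P_0}(Z_\nu/Z_0)^r.$$
Both $g$ and $g/Z_0$ are at most $e^\lambda$, so $\Lambda_r(\nu)\le\lambda$ for every $\nu$.

Let $\mathbb P$ be the law of $(\beta,x_1,\dots,x_n)$ in Theorem 2.2, and let $\mathbb Q=\pi\otimes P_0^{\otimes n}$.

**Lemma 4.1 (Entropy inequality).** *Let $U_0$ be constant and let $U_j=f_j(U_{j-1},x_j)$ be finite-valued, for $j\le T\le n$. Let $s$ be a function of $U_T$ with at most $e^H$ values. Let $E$ be an event determined by $(\beta,x_1,\dots,x_T)$ with $\mathbb P(E)=\delta>0$, and put $\widetilde{\mathbb P}=\mathbb P(\cdot\mid E)$. Write $\nu_j$ for the law of $\beta$ given $(s,U_{j-1})$ under $\widetilde{\mathbb P}$. Then for $r\ge2$,*
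$$D(\widetilde{\mathbb P}_{\beta,s}\|\mathbb Q_{\beta,s})\le2\Big[\frac Hr+\log\frac1\delta+\sum_{j=1}^T\widetilde{\mathbb E}\Lambda_r(\nu_j)\Big].$$

The size of the intermediate states does not appear in this bound.

**Definition 4.2 (Flat law).** A law $\nu$ on the sphere is *$(h,\kappa)$-flat* if $\nu\le e^h\pi$ and $\nu(\mathrm{Cap}(u,t))\le e^{\kappa-t^2/64}$ for all $u$ and all $t\ge0$.

**Proposition 4.3 (One-sample bound).** *Let $d$ be large, $\mathrm{SNR}\ge1$ and $\lambda^{32}\le d$. There is a reference law $P_0$, depending only on $d$ and $\mathrm{SNR}$, with the following property. Let $\nu$ be $(h,\kappa)$-flat with $\lambda\le\kappa\le h\le d/\lambda^2$, and put*
$$\Delta=(h+\kappa^2)(d+h^2)/d^4.$$
*Then $\mathbb E_\gamma(Z_\nu-1)^2\lesssim d^{-2}+\Delta$, and*
$$\Lambda_r(\nu)\lesssim r\Delta\qquad\text{for all}\quad 2\le r\le\min\Big\{\frac d{\lambda^5},\frac{d^2}{\lambda\kappa^2}\Big\}.$$

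Both results are proved in Appendix B. The range of $r$ is essential, and it comes from a feature of two balanced clusters:
$$\mathbb E\,g(z+N)=\cosh(\rho z)e^{-\rho^2z^2/2}\le1,\qquad N\sim N(0,1).$$
Because of this inequality, a sample that is unusually aligned with the axis of a cap gives almost no evidence in favor of that cap.

## 5 Discussions

For one-pass algorithms with up to $d^{3/2}$ bits, the quadratic sample size in [DDW21] can be improved by logarithmic factors at most. This does not settle their conjecture on polynomial time, and our proof does not cover multiple passes.

Between $d^{3/2}$ and $d^2$ bits, our bounds do not match. We conjecture that $d^{2-o(1)}$ samples are needed whenever $M\le d^{2-\varepsilon}$. There is a heuristic reason why the proof stops at $d^{3/2}$. That much memory holds $\sqrt d$ samples, and thus about $\sqrt d$ nats. If this information were concentrated in one cap, it would give a vector of squared correlation $d^{-1/2}$ with $\beta$. This is the level at which fourth-moment power iteration starts to succeed with $d^2$ samples. Going further requires another way to rule out such caps.

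## A Proofs of Section 2

By conditioning on the seed, we may assume that the algorithm is deterministic. All inequalities below are for large $d$. Set $h=\lambda^2\ell$. Then $d+h^2\le\lambda^{26}(3d+2M^2/d^2)$, so (3) yields
$$\eta:=\frac{n(d+h^2)}{d^3}\le\frac5{\lambda^6},\qquad\lambda^{13}\le h\le\frac{3d}{\lambda^3},\qquad\lambda^{32}\le d.\tag{5}$$
In particular $\ell/d\le3\lambda^{-5}$.

### A.1 Truncation

For $i<j$, let $F_{ij}$ be the probability of moving from $V_i$ to $V_j$ under $P_\beta$, divided by the same probability under $P_0$. It is a function of $(\beta,V_i,V_j)$. Set $F_{00}=1$ and
$$\mathcal G_T=\{F_{ij}\le e^\ell\text{ for all }i<j\le T\}.$$

Fix $T\in\{1,\dots,n\}$ and write $\mathcal G=\mathcal G_{T-1}$. A *$p$-summary* is a function of $(V_j)_{j\in J}$ for a fixed set $J\subseteq\{0,\dots,T\}$ with $|J|\le p$. We only use $p\le\bar p:=3+\lceil\lambda\rceil$.

If $w$ is a $p$-summary and $A$ is an event determined by $(\beta,w)$, then
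$$\mathbb P(A\cap\mathcal G)\le e^{(p+2)\ell}\,\mathbb Q(A)\le e^{2h/\lambda}\,\mathbb Q(A).\tag{6}$$
Indeed, add $0$, $T-1$ and $T$ to $J$. By the Markov property, the likelihood ratio of $(\beta,(V_j)_{j\in J})$ is a product of at most $p+2$ factors $F_{ij}$. The last is $F_{T-1,T}\le e^\lambda\le e^\ell$. The others are at most $e^\ell$ on $\mathcal G$.

Lemma 4.1 applies to any $p$-summary $s$, with $U_j=(V_j,(V_i)_{i\in J,\,i\le j})$. The pair $(s,U_{j-1})$ is then a $(p+1)$-summary.

### A.2 Ruling out heavy caps

Let $\kappa_p=2^{p-3}\sqrt h$. We say that $(\mathrm C_p)$ holds if every $p$-summary $u$ with values in $\mathbb S^{d-1}$ satisfies
$$\mathbb P\big(\mathcal G\cap\{\beta\in\mathrm{Cap}(u,t)\}\big)\le e^{\kappa_p-t^2/64}\qquad\text{for all }t\ge0.\tag{7}$$

**Lemma A.1 (Flat posteriors).** *Assume $(\mathrm C_p)$. Let $E\subseteq\mathcal G$ have probability $\delta>0$, and let $w$ be a $p$-summary. With $\widetilde{\mathbb P}$-probability at least $1-2d^{-4}$, the law $\nu_w=\widetilde{\mathbb P}(\beta\in\cdot\mid w)$ is $(h',\kappa')$-flat, where*
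$$h'=2h/\lambda+\log(1/\delta)+4\lambda,\qquad\kappa'=\kappa_p+\log(1/\delta)+6\lambda.$$

**Proof.** By (6),
$$\nu_w\le\frac{e^{2h/\lambda}\,\mathbb Q(w)}{\delta\,\widetilde{\mathbb P}(w)}\,\pi.$$
The values of $w$ with $\widetilde{\mathbb P}(w)<d^{-4}\mathbb Q(w)$ have total $\widetilde{\mathbb P}$-mass at most $d^{-4}$. This gives the density bound.

For $i=0,\dots,d$, let $N_i(w)=\sup_u\nu_w(\mathrm{Cap}(u,\sqrt i))$. A near-maximizer, chosen as a function of $w$, is a $p$-summary. Hence $\widetilde{\mathbb E}N_i\le\delta^{-1}e^{\kappa_p-i/64}$. By Markov's inequality,
$$\sum_ie^{i/64}N_i\le d^4(d+1)e^{\kappa_p}/\delta$$
with probability at least $1-d^{-4}$. Taking $i=\lfloor t^2\rfloor$ gives the cap bound for $t\le\sqrt d$. For larger $t$ the cap is empty. ∎

**Lemma A.2 (Contraction).** *Property $(\mathrm C_3)$ holds.*

**Proof.** By (6), the left side of (7) is at most $e^{2h/\lambda-t^2/2}$. Since $\kappa_{\bar p}\ge h$, property $(\mathrm C_{\bar p})$ holds.

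Assume $(\mathrm C_{p+1})$, where $3\le p<\bar p$, and suppose that (7) fails for some $p$-summary $u$ and some $t$. Let $E$ be the event in (7) and $\delta$ its probability. Comparing with the bounds $1$ and $e^{2h/\lambda-t^2/2}$ gives
$$64\sqrt h\le64\kappa_p\le t^2\le5h/\lambda,\qquad\log(1/\delta)\le t^2/64.$$

Round $u$ to a point $s$ of a $d^{-1/2}$-net of the sphere with at most $(1+2\sqrt d)^d\le e^{\lambda d}$ points. On $E$ we have $\beta\in\mathrm{Cap}(s,t-1)$. Under $\mathbb Q$, the variables $\beta$ and $s$ are independent. Therefore
$$D(\widetilde{\mathbb P}_{\beta,s}\|\mathbb Q_{\beta,s})\ge(t-1)^2/2\ge t^2/4.$$

Apply Lemma 4.1 with $H=\lambda d$ and $r=64\lambda d/t^2$. By Lemma A.1 at level $p+1$, each $\nu_j$ is $(h,t^2)$-flat except with probability $2d^{-4}$. By (5), we have $t^2\ge64\lambda^6$ and $64\lambda^2t^2\le d$, so Proposition 4.3 applies with this $r$ and $\kappa=t^2$. On the exceptional event we use $\Lambda_r\le\lambda$. Since $h\le t^4$,
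$$\frac{t^2}4\le2\Big[\frac{t^2}{64}+\frac{t^2}{64}+\frac{Cnr\,t^4(d+h^2)}{d^4}+\frac{2n\lambda}{d^4}\Big]\le\frac{t^2}{16}+C'\lambda\eta\,t^2+1.$$
This contradicts (5). Downward induction on $p$ completes the proof. ∎

### A.3 The truncation is rarely violated

Fix $i<T$ and let $s=(V_i,V_T)$. The likelihood ratio of $(\beta,s)$ is $L=F_{0i}F_{iT}$. Suppose that $E=\mathcal G\cap\{L>e^{\ell/2}\}$ has probability $\delta>d^{-10}$. Since $\mathbb E_{\mathbb Q}L=1$, the Donsker–Varadhan inequality gives
$$D(\widetilde{\mathbb P}_{\beta,s}\|\mathbb Q_{\beta,s})\ge\widetilde{\mathbb E}\log L\ge\ell/2.$$

Apply Lemma 4.1 with $H=2M$ and $r=d/\lambda^5$. Each $(s,U_{j-1})$ is a $3$-summary. By Lemmas A.1 and A.2, $\nu_j$ is $(h,2\sqrt h)$-flat except with probability $2d^{-4}$. Since $r\le d^2/(4\lambda h)$, Proposition 4.3 yields
$$\frac\ell2\le2\Big[\frac{2M\lambda^5}d+10\lambda+\frac{C\eta h}{\lambda^5}+1\Big].$$
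The right side is $O(\ell/\lambda^6)$, a contradiction. Thus $\mathbb P(E)\le d^{-10}$.

Also $\mathbb E_{\mathbb P}[1/F_{0i}]\le1$, so $\mathbb P(F_{0i}<d^{-10})\le d^{-10}$. It follows that
$$\mathbb P(\mathcal G_{T-1}\cap\{F_{iT}>e^\ell\})\le2d^{-10}.$$
The event $\mathcal G_0$ is certain, and there are at most $d^4$ pairs $(i,T)$. Hence
$$\mathbb P(\mathcal G_n^c)\le2d^{-6}.\tag{8}$$

### A.4 Proof of Theorem 2.2

*Part 1.* We always have $F_{0n}\le e^{n\lambda}$. By (8),
$$I(\beta;V_n)\le\mathbb E\log F_{0n}\le\ell+2n\lambda d^{-6}\le\ell+1.$$

*Part 2.* The event in question has $\mathbb Q$-probability at most $2e^{-2\ell}$, and $F_{0n}\le e^\ell$ on $\mathcal G_n$. Its $\mathbb P$-probability is thus at most $2e^{-\ell}+2d^{-6}\le3d^{-6}$.

*Part 3.* Let $\nu_j'$ be the law of $\beta$ given $V_{j-1}$ under $\mathbb P$. The chain rule and data processing bound the divergence between the two laws of $V_n$ by $\sum_j\mathbb E D(Z_{\nu_j'}\gamma\|\gamma)$.

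Split $\nu_j'$ according to whether $\mathcal G_{n-1}$ occurs, and use convexity. The complement contributes at most $2\lambda d^{-6}$ per term. On $\mathcal G_{n-1}$, apply Lemmas A.1 and A.2 with $T=n$ and $E=\mathcal G_{n-1}$. The conditional law is $(h,2\sqrt h)$-flat except with probability $2d^{-4}$. For a flat law, use $D(Z_\nu\gamma\|\gamma)\le\mathbb E_\gamma(Z_\nu-1)^2$ and Proposition 4.3. The total is
$$O\big(n/d^2+\eta h/d+n\lambda d^{-4}\big)=O(\lambda^{-6}).$$
Pinsker's inequality finishes the proof. ∎

### A.5 Proof of Corollary 2.3

Sums below run over the last $m$ samples. Let $a=m^{-1}\sum_j\hat y_jy_j$ and $v=m^{-1}\sum_j\hat y_jx_j$, so that $\mathcal R=(1-|a|)/2$. Write $\langle\beta,x_j\rangle=\rho y_j+\sigma z_j$ with $z_j\sim N(0,1)$. Then
$$\rho|a|\le|\langle v,\beta\rangle|+\frac\sigma m\sum_j|z_j|.$$

Enlarge the algorithm so that it also accumulates $v$, after clipping each coordinate of $x_j$ to $[-d,d]$ and rounding it to a multiple of $d^{-2}$. The new memory is $M+O(d\log d)\le2\max\{M,d^{3/2}\}$, so (3) holds for the enlarged algorithm.

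With probability $1-O(1/d)$, the computed vector is within $1/d$ of $v$, and
$$\|v\|^2\le\Big\|m^{-1}\sum_jx_jx_j^\top\Big\|\lesssim1.$$
The last bound is the standard one for $m\ge d$ isotropic sub-Gaussian vectors [Ver18, Theorem 4.6.1]. Part 2 of Theorem 2.2 now gives $|\langle v,\beta\rangle|\lesssim1/\lambda$ with probability $1-O(1/d)$. Since $|a|\le1$, we get $\mathbb E|a|\lesssim\sigma+1/\lambda$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

Let $\mu_j$ be the law of $x_j$ given $(s,U_{j-1})$ under $\widetilde{\mathbb P}$, and let $H_s\le H$ be the entropy of $s$ under $\widetilde{\mathbb P}$. Define
$$I=\widetilde{\mathbb E}D(\widetilde{\mathbb P}_{\beta|s}\|\pi),\qquad K=\widetilde{\mathbb E}\log\frac1{\mathbb Q(s)},\qquad k=\sum_j\widetilde{\mathbb E}D(\mu_j\|P_0).$$
These are finite, because $d\widetilde{\mathbb P}/d\mathbb Q$ is bounded and the conditioning variables are finite-valued. The divergence to be bounded equals $I+K-H_s$, and $K\ge H_s$.

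*Step 1: $K\le k$.* Fix a value $s_0$ of positive $\widetilde{\mathbb P}$-probability. Generate samples one at a time, drawing $x_j$ from $\widetilde{\mathbb P}(x_j\in\cdot\mid s=s_0,U_{j-1})$ and then updating the state. By induction, $U_j$ has the same law as under $\widetilde{\mathbb P}(\cdot\mid s=s_0)$. So the generated samples produce the output $s_0$ almost surely. Comparing their law with $P_0^{\otimes T}$, by data processing and the chain rule, gives
$$\log\frac1{\mathbb Q(s_0)}\le\sum_j\widetilde{\mathbb E}\big[D(\mu_j\|P_0)\mid s=s_0\big].$$
Averaging over $s_0$ proves $K\le k$.

*Step 2: comparison with $\mathbb P$.* The law $\widetilde{\mathbb P}(\cdot\mid s=s_0)$ is $\mathbb P$ conditioned on an event of probability $\delta\widetilde{\mathbb P}(s_0)$. Its divergence from $\mathbb P$ therefore averages to $\log(1/\delta)+H_s$. By the chain rule,
$$\log\frac1\delta+H_s=I+\sum_j\widetilde{\mathbb E}D(\widetilde{\mathbb P}_{x_j|s,\beta,x_{<j}}\|P_\beta)\ge I+\sum_j\widetilde{\mathbb E}D(\mu_j\|Z_{\nu_j}\gamma).$$
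The inequality is joint convexity, averaging over $(\beta,x_{<j})$ given $(s,U_{j-1})$.

*Step 3: change of reference.* By the Donsker–Varadhan inequality,
$$D(\mu_j\|Z_{\nu_j}\gamma)=D(\mu_j\|P_0)-\mathbb E_{\mu_j}\log\frac{Z_{\nu_j}}{Z_0}\ge\Big(1-\frac1r\Big)D(\mu_j\|P_0)-\Lambda_r(\nu_j).$$

Together, the three steps give
$$I+\Big(1-\frac1r\Big)(K-H_s)\le\frac{H_s}r+\log\frac1\delta+\sum_j\widetilde{\mathbb E}\Lambda_r(\nu_j).$$
The lemma follows from $1-1/r\ge1/2$. ∎

### B.2 Decomposing a flat law

From now on, assume the hypotheses of Proposition 4.3. Call a law on the sphere an *$\alpha$-cell* if there is a vector $u$, either zero or of unit length, with two properties:

- $\langle u,\beta\rangle^2\le\alpha$ almost surely.
- The vector $\xi=\beta-\langle u,\beta\rangle u$ satisfies $\Pr(\sqrt d\langle u',\xi\rangle\ge t)\le4e^{-t^2/128}$ for all unit $u'$ and all $t\ge0$.

For example, $\pi$ is a $0$-cell with $u=0$.

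**Lemma B.1.** *Apart from a remainder of mass at most $e^{-10\lambda}$, the law $\nu$ is a finite mixture of $\alpha$-cells with $\alpha=C\kappa/d$.*

**Proof.** Let $\Omega$ be the part of the sphere not yet used, and suppose that $\nu(\Omega)>e^{-10\lambda}$. Define
$$\Phi=\sup_{u,\ t\ge0}e^{t^2/128}\,\nu(\Omega\cap\mathrm{Cap}(u,t)).$$
Taking $t=0$ shows that $\Phi\ge\nu(\Omega)/2$. Choose $(u,t)$ attaining at least $\Phi/2$. Flatness gives $\Phi/2\le e^{\kappa-t^2/128}$, so $t^2\lesssim\kappa$.

Let $A'=\Omega\cap\mathrm{Cap}(u,t)$. By the definition of $\Phi$, for every unit $v$ and every $t'\ge0$,
$$\nu\big(\Omega\cap\mathrm{Cap}(v,\sqrt{t^2+t'^2})\big)\le2e^{-t'^2/128}\nu(A').\tag{9}$$
With $v=u$ and $t'=16$, this shows that $A=A'\setminus\mathrm{Cap}(u,\sqrt{t^2+256})$ has mass at least $\nu(A')/2$.

For a unit $u'\perp u$ and $t'>0$, take $v=(tu+t'u')/\sqrt{t^2+t'^2}$. Then $A\cap\mathrm{Cap}(u',t')$ is contained in the set on the left of (9). Thus $\nu(\cdot\mid A)$ is a cell with $\alpha=(t^2+256)/d$. Remove $A$ from $\Omega$ and repeat. Since $\nu(A)\ge e^{-C\kappa}$, the process ends. ∎

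### B.3 The variance

**Lemma B.2.** *We have $\mathbb E_\gamma(Z_\nu-Z_\pi)^2\lesssim\Delta$ and $\mathbb E_\gamma(Z_\pi-1)^2\lesssim d^{-2}$.*

We use two facts. First, let $G_v(z)=\mathbb Eg(z+\sqrt vN)$ with $N\sim N(0,1)$. Gaussian convolution shows that $G_v$ is given by (4) with $\sigma^2$ replaced by $\sigma^2+\rho^2v$. For $v\in[1/2,1]$, this function and its derivatives of any fixed order in $(z,v)$ are therefore bounded uniformly in $\mathrm{SNR}$.

Second, let $\mathrm{He}_k(x)$ be the Hermite tensor of order $k\in\{2,4\}$. For a symmetric tensor $A$ of order $k$, write $\|A\|=\sup_{\|u\|=1}|\langle A,u^{\otimes k}\rangle|$. Then for $p\ge2$,
$$\|\langle A,\mathrm{He}_k\rangle\|_{L^p(\gamma)}\lesssim p^{(k-1)/2}\|A\|_F+p^{k/2}\|A\|.\tag{10}$$
This follows from Latała's moment estimate [Lat06], in the form of [AW15, Theorem 1.3]. That theorem bounds the left side by a constant times $\sum_{\mathcal J}p^{|\mathcal J|/2}\|A\|_{\mathcal J}$, where $\mathcal J$ ranges over partitions of the $k$ indices. Each partition norm is at most $\|A\|_F$. The one for the partition into singletons is $O(\|A\|)$, by polarization.

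**Proof of Lemma B.2.** Let $g_k$ be the coefficients of $g$ in the orthonormal Hermite basis, and let $m_k(\nu)=\mathbb E_\nu\beta^{\otimes k}$. Then
$$\mathbb E_\gamma(Z_\nu-Z_\pi)^2=\sum_kg_k^2\,\|m_k(\nu)-m_k(\pi)\|_F^2.$$
Odd coefficients vanish, $g_2=0$, and $g_4^2=\rho^8/6$.

*Step 1: degrees $k\ge6$.* We have $\sum_kg_k^2\le e^\lambda$ and $\sum_kg_k^22^{-k}=\mathbb EG_{1/2}(N/\sqrt2)^2\lesssim1$. So for $|z|\le1$,
$$\sum_{k\ge6}g_k^2z^k\le Cz^6+e^\lambda\mathbf 1_{\{|z|>1/2\}}.$$
For independent $\beta,\beta'\sim\nu$, we have $\|m_k(\nu)\|_F^2=\mathbb E\langle\beta,\beta'\rangle^k$. Flatness gives $\Pr(|\langle\beta,\beta'\rangle|>1/2)\le2e^{\kappa-d/256}\le e^{-10\lambda}$.

If $\beta$ and $\beta'$ come from two cells, then $|\langle\beta,\beta'\rangle|\le\alpha+|\langle u,\xi'\rangle|+|\langle\xi,\beta'\rangle|$. Lemma B.1 therefore yields
$$\sum_{k\ge6}g_k^2\|m_k(\nu)\|_F^2\lesssim d^{-3}+\kappa^6/d^6\lesssim\Delta.$$
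For $\pi$ the same sum is $O(d^{-3})$. Together with $\|m_4(\pi)\|_F^2\lesssim d^{-2}$, this proves the second claim.

*Step 2: degree $4$.* Let $X=\chi\beta$, where $\beta\sim\nu$ and $\chi$ is an independent chi variable with $d$ degrees of freedom. The law of $X$ is at most $e^h\gamma$. Put $\Theta_k=\mathbb E\,\mathrm{He}_k(X)$, so that $\Theta_2=d\,m_2(\nu)-I_d$ and
$$d(d+2)\big(m_4(\nu)-m_4(\pi)\big)=\Theta_4+6\,\mathrm{Sym}(\Theta_2\otimes I_d).\tag{11}$$
For any function $f$, we have $\mathbb E|f(X)|\le(\mathbb E|f(X)|^h)^{1/h}\le e\|f\|_{L^h(\gamma)}$. Hence (10) gives
$$\langle A,\Theta_k\rangle\lesssim h^{(k-1)/2}\|A\|_F+h^{k/2}\|A\|.\tag{12}$$

The cap bound implies $\|\Theta_4\|\lesssim\kappa^2$. Taking $A=\Theta_4$ in (12) gives $\|\Theta_4\|_F^2\lesssim h^3+h^2\kappa^2$.

For a cell, $d\,\mathbb E\beta\beta^\top\preceq2d\alpha\,uu^\top+CI_d$. By Lemma B.1, it follows that $-I_d\preceq\Theta_2\preceq C_1I_d+A_0$ for some $A_0\succeq0$ with $\mathrm{Tr}A_0\lesssim\kappa$. Obtain $A$ from $\Theta_2$ by lowering every eigenvalue above $C_1$ to $C_1$. Then $\Theta_2-A\succeq0$ has trace $O(\kappa)$, and $\|A\|\lesssim1$. By (12),
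$$\|A\|_F^2\le\langle A,\Theta_2\rangle\lesssim\sqrt h\|A\|_F+h.$$
So $\|\Theta_2\|_F^2\lesssim h+\kappa^2$. Substituting both bounds in (11) gives $\|m_4(\nu)-m_4(\pi)\|_F^2\lesssim\Delta$. ∎

### B.4 The upper tail

**Lemma B.3 (Gram matrix).** *Let $\xi_1,\dots,\xi_p$ be independent copies of $\xi$ from an $\alpha$-cell, with Gram matrix $\Gamma$. If $1\le p\le q\le cd$, then $\|\Gamma-I_p\|\le\alpha+C\sqrt{q/d}$ with probability at least $1-e^{-q}$.*

**Proof.** The diagonal entries lie in $[1-\alpha,1]$. Fix a unit vector $\theta\in\mathbb R^p$ and define
$$S_a=\sum_{i\le a}\theta_i\xi_i,\qquad W_a=2\sum_{i\le a}\theta_i\langle\xi_i,S_{i-1}\rangle\mathbf 1_{\{\|S_{i-1}\|\le2\}}.$$
Given the past, the $i$-th increment of $W$ has sub-Gaussian norm $O(|\theta_i|/\sqrt d)$. The absolute conditional means thus sum to $O(\sqrt{p/d})$. The maximal Azuma inequality gives $\max_a|W_a|\le C\sqrt{q/d}\le1$ with probability at least $1-e^{-4q}$.

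On this event, induction shows that $\|S_a\|^2\le1+W_a\le2$ for all $a$. All the indicators then equal one, so $W_p$ is the off-diagonal part of $\theta^\top\Gamma\theta$. A union bound over a $1/4$-net of size $9^p$ completes the proof. ∎

**Lemma B.4 (One-sided tail).** *Let $Z=Z_{\nu'}$ for an $\alpha$-cell $\nu'$ with $\alpha\le1/4$. For even $p$ with $2\le p\le d/\lambda^{3/2}$,*
$$\gamma\big(Z-1>C(\alpha^2+p\lambda/d)\big)\le e^{-p}.$$
*For $\nu'=\pi$, the same bound holds for $|Z-1|$, with $\alpha=0$.*

**Proof.** Write $G=G_1$, so that $G(z)=\cosh(\rho z)e^{-\rho^2z^2/2}$, and let $\tau(z)=\min\{1,|z|\}$. The function $G$ decreases strictly in $|z|$ and equals $1-\rho^4z^4/12+O(z^6)$ near zero. Since $\rho^2\ge1/2$,
$$G\le1-c\tau^4,\qquad|G'|\lesssim\tau^3,\qquad|G''|\lesssim\tau^2.$$
The heat equation $\partial_vG_v=G_v''/2$ gives $|G_{1-\varepsilon^2}-G|\lesssim\varepsilon^2\tau^2+\varepsilon^4$ for $0<\varepsilon^2\le1/2$. Combining these bounds, for all real $z$ and $\zeta$,
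$$|G_{1-\varepsilon^2}(z+\zeta)-G(z)|\lesssim\big(\tau(z)^3\varepsilon+\varepsilon^4\big)\Big(1+\frac{|\zeta|}\varepsilon\Big)^4\lesssim\big(\tau(z)^3\varepsilon+\varepsilon^4\big)e^{\zeta^2/(8\varepsilon^2)}.\tag{13}$$

Take $q=5p\lambda$ and $\varepsilon^2=\alpha+C\sqrt{q/d}$, with $C\ge1$ from Lemma B.3. Then $d^{-1/2}\le\varepsilon^2\le1/2$.

Draw $x\sim\gamma$ and condition on $\langle u,x\rangle$. We have $\langle\beta,x\rangle=z+\langle\xi,x\rangle$, where $z=\langle u,\beta\rangle\langle u,x\rangle$. Define
$$\bar G=\mathbb E_{\nu'}G(z),\qquad\bar\tau=(\mathbb E_{\nu'}\tau(z)^4)^{1/4},$$
so that $\bar G\le1-c\bar\tau^4$. With $p$ independent copies of $\beta$,
$$\mathbb E_x(Z-\bar G)^p=\mathbb E_{\beta_1,\dots,\beta_p}\,\mathbb E_x\prod_{a=1}^p\big[g(z_a+\langle\xi_a,x\rangle)-G(z_a)\big].$$
Since each $\xi_a\perp u$, the vector $(\langle\xi_a,x\rangle)_a$ is conditionally $N(0,\Gamma)$.

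Suppose that $\|\Gamma-I_p\|\le\varepsilon^2$. This vector is then the sum of an $N(0,(1-\varepsilon^2)I_p)$ vector and an independent centered Gaussian vector $\zeta$ with covariance at most $2\varepsilon^2I_p$. Integrating out the first vector turns the $a$-th factor into $G_{1-\varepsilon^2}(z_a+\zeta_a)-G(z_a)$. By (13) and $\mathbb Ee^{\|\zeta\|^2/(8\varepsilon^2)}\le2^{p/2}$, the inner expectation is at most
$$C^p\prod_a\big(\tau(z_a)^3\varepsilon+\varepsilon^4\big).$$

The event $\|\Gamma-I_p\|>\varepsilon^2$ contributes at most $e^{p\lambda}e^{-q}\le\varepsilon^{4p}$. Averaging over the independent copies, the conditional $L^p$ norm of $Z-\bar G$ is $O(\bar\tau^3\varepsilon+\varepsilon^4)$. By Markov's inequality, with probability at least $1-e^{-p}$,
$$Z\le1-c\bar\tau^4+C(\bar\tau^3\varepsilon+\varepsilon^4)\le1+C'\varepsilon^4.$$
The last step is Young's inequality. Finally, $\varepsilon^4\lesssim\alpha^2+p\lambda/d$. For $\pi$ we have $\bar\tau=0$ and $\bar G=1$, so the bound is two-sided. ∎

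### B.5 Proof of Proposition 4.3

The bound on $\mathbb E_\gamma(Z_\nu-1)^2$ follows from Lemma B.2. For the bound on $\Lambda_r$, put $r_0=d/\lambda^5$ and $R=d/\lambda^3$.

*Step 1: the reference law.* Let $Z_0$ be $\max\{Z_\pi,1-1/r_0\}$, normalized to have $\gamma$-mean one. Lemma B.4 with $p=2\lceil10\lambda\rceil$ gives $\gamma(Z_\pi<1-1/r_0)\le e^{-20\lambda}$. The normalizing constant thus lies in $[1,1+e^{-20\lambda}]$, and
$$Z_0\ge1-2/r_0,\qquad\|Z_0-Z_\pi\|_{L^2(\gamma)}\le2e^{-10\lambda}.\tag{14}$$

*Step 2: a high moment.* Let $p_0$ be the largest $p$ allowed in Lemma B.4. For a cell, split according to the thresholds in that lemma, and use $Z\le e^\lambda$ beyond the last one. This gives
$$\mathbb E_\gamma Z^R\le\sum_{p=0,2,\dots,p_0-2}e^{-p}\,e^{CR(\alpha^2+(p+2)\lambda/d)}+e^{-p_0+\lambda R}\lesssim e^{CR\alpha^2}.$$
The remainder in Lemma B.1 adds at most $e^{-9\lambda}$ to $Z_\nu$. By Minkowski's inequality,
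$$\mathbb E_\gamma Z_\nu^R\lesssim e^{CR\kappa^2/d^2}\le e^{CR/(\lambda r)}.\tag{15}$$

*Step 3: conclusion.* Let $L=Z_\nu/Z_0$, so that $\mathbb E_{P_0}L=1$. By (14) and $r\le r_0$, we have $Z_0^{1-r}\lesssim1$, and $L>1+8/r$ implies $Z_\nu>1+1/r$. Since $R/r\ge\lambda^2$, (15) gives
$$\mathbb E_{P_0}\big[L^r\mathbf 1_{\{L>1+8/r\}}\big]\lesssim(1+1/r)^{r-R}\,\mathbb E_\gamma Z_\nu^R\lesssim e^{-R/(4r)}\le e^{-10\lambda}.$$

For $0\le L\le1+8/r$, Taylor's theorem gives $L^r\le1+r(L-1)+Cr^2(L-1)^2$. The right side is also positive for larger $L$. Taking expectations, and using (14) and Lemma B.2,
$$\mathbb E_{P_0}L^r\le1+Cr^2(\Delta+e^{-10\lambda}).$$
Since $\Delta\ge d^{-3}$, we conclude that $\Lambda_r(\nu)\lesssim r\Delta$. ∎

## C Proof of Proposition 3.1

Given the current unit vector $u$, the batch average equals $\rho^4\langle u,\beta\rangle\beta+e$, where $e$ has mean zero. Under $P_\beta$, we have $\mathbb E(\|x\|^2-d)^4\lesssim d^2$, $\mathbb E\|x\|^8\lesssim d^4$, and $\mathbb E\langle v,x\rangle^8\lesssim1$ for every unit $v$. Hölder's inequality gives
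$$\mathbb E\|e\|^2\lesssim d^2/B,\qquad\mathbb E\langle e,\beta\rangle^2\lesssim d/B.$$

By Chebyshev's inequality and a union bound, with probability $1-O(1/\log d)$ every round satisfies
$$\|e\|\le\log^{-2}d,\qquad|\langle e,\beta\rangle|\le d^{-1/2}\log^{-2}d.$$
Except with negligible probability, all stored numbers are polynomially bounded. Keeping $u$ and the running sum to $O(\log d)$ bits per coordinate therefore adds an error of at most $d^{-10}$, which these bounds absorb.

Let $a=|\langle u,\beta\rangle|$. Initially $a\ge d^{-1/2}/\log d$ with probability $1-O(1/\log d)$. Whenever this holds, the next average has a component of size at least $a/5$ along $\beta$, and at most $\log^{-2}d$ orthogonal to it. The new correlation is thus at least $\min\{1/2,\ a\log^2d/10\}$. It reaches $1/2$ before the last round. After that round, the tangent of the angle to $\pm\beta$ is at most $10/\log^2d$. ∎
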